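# The Price of a Frozen Model in Adversarially Robust Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In hypothesis transfer learning, a simple trainable correction is added to a frozen auxiliary model. Without an adversary the frozen model is statistically free, since adding a fixed function to a class does not change its Rademacher complexity. We ask what the frozen model costs under attack, and answer this question for linear corrections and $\ell_2$ attacks.

Let the correction have norm at most $B$, the inputs norm at most $R$, and the attack radius $\alpha\le R$. Suppose the input gradients of the frozen model lie in a symmetric convex set $G$. We prove that the worst-case adversarial Rademacher complexity is, up to universal constants,
$$\frac{B(R+\alpha)}{\sqrt n}+\alpha\Big(\frac1n\sum_{j<n}e_j^2\Big)^{1/2},$$
where $e_j$ is the $j$-th entropy number of $\{v\in G:\|v\|\le B\}$. The formula holds for every $G$, dimension and sample size, with no logarithmic gap. It gives dimension-free robust generalization bounds for frozen networks whose first layer has bounded Frobenius norm. It also shows that one bounded Lipschitz frozen model can make the complexity as large as a constant.

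## 1. Introduction

Pre-trained models are often reused without changing their weights. Hypothesis transfer learning (HTL) describes this practice through predictors
$$h_{w,\beta}=h_w+f^{\rm aux}_\beta,\qquad f^{\rm aux}_\beta=\sum_{j=1}^k\beta_jf_j^{\rm aux}.$$
The auxiliary hypotheses $f_j^{\rm aux}$ may be very complex, while $h_w$ comes from a simple class. For fixed $\beta$, the Rademacher complexity of these predictors is that of the simple class alone.

Wang & Arora (2024) introduced the adversarially robust version of HTL. Their complexity bound depends on the auxiliary model only through its magnitude, its weights and its robust loss. However, an adversary attacks the *sum* of the two models. As $w$ changes, the attack moves and the frozen model is evaluated somewhere else. The trainable parameters can therefore use the frozen model as a lookup table. This raises our question:

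*How much does a frozen model add to the complexity of a robust learning problem, and which property of the model determines the amount?*

In Section 3, we show that the amount is determined by the set of input gradients of the frozen model. It is $\alpha$ times the root mean square of the first $n$ entropy numbers of this set, truncated at norm $B$. Our upper and lower bounds match for every symmetric convex gradient set. We evaluate the formula for frozen networks, and observe that it contradicts the complexity bound of Wang & Arora (2024, Theorem A.5).

In Section 4, we derive robust generalization bounds, including optimistic ones. We also show that robust empirical risk minimization can pay the price in excess risk, even when the frozen model has zero robust loss.

### 1.1. Related Work

**Hypothesis Transfer Learning.** Kuzborskij & Orabona (2013; 2017) show that good auxiliary hypotheses lead to fast rates. Wang & Arora (2024) seek such rates for adversarial regularized empirical risk minimization (A-RERM). In a setting without an adversary, Magen & Shamir (2023) find a related effect: a fixed initialization can change the sample complexity of vector-valued linear predictors.

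**Robust Generalization Bounds.** The adversarial Rademacher complexity of linear predictors is studied by Khim & Loh (2018), Yin et al. (2019) and Awasthi et al. (2020). Their Euclidean bound is the case $G=\{0\}$ of ours. It rests on a closed form for the attack, which a nonlinear frozen model destroys. Discretizing the perturbation set (Mustafa et al., 2022) avoids closed forms but introduces a factor $\sqrt d$. For the zero-one loss, improper learners bypass robust uniform convergence and attain VC rates (Montasser, 2026; Hanneke & Shaeiri, 2026). We study norm-based guarantees for the additive predictors themselves.

**Uniform Convergence and Chaining.** Uniform convergence for convex Lipschitz losses can depend on the dimension (Shalev-Shwartz et al., 2010; Feldman, 2016). Theorem 4.2 realizes Feldman's construction with a frozen model. Theorem 3.2 uses a construction with many scales, adapted to an arbitrary convex set.

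Our proofs use the entropy duality of Artstein et al. (2004), the interpolation method of van Handel (2018a; 2018b), and a standard selection of scales from Talagrand (2021). Decomposing a vector at its nearest point in a set is familiar from terminal embeddings (Mahabadi et al., 2018). Chaining through successive descriptions of a random maximizer appears in Asadi et al. (2018). We add an approximate subgradient inequality for attacked models, and a chaining argument that treats the attack as a martingale.

## 2. Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. Examples $(x,y)$ are drawn from a distribution $\mathcal D$ on $R\mathbb B\times\{\pm1\}$, where $x\in\mathbb R^d$. A sample is $\mathcal S=\{(x_i,y_i)\}_{i=1}^n$. For a compact convex set $K=-K$, define the seminorm $\|u\|_K=\max_{v\in K}\langle v,u\rangle$.

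**Adversarial Attacks.** Fix $\alpha>0$. The robust margin of a predictor $h$ is
$$m(h;x,y)=\min_{\|\delta\|\le\alpha}y\,h(x+\delta).$$
For a nonincreasing loss $\phi$, the robust loss is $\phi(m(h;x,y))$. Its population and sample averages are $L_{\rm adv}(h)$ and $\widehat L_{\rm adv}(h)$.

### 2.1. Transfer from a Frozen Model

As in Wang & Arora (2024), the weights $\beta$ are fixed unless stated otherwise. We write $f=f^{\rm aux}_\beta$ and use corrections $h_w(x)=\langle w,x\rangle$ with $\|w\|\le B$, where $B>0$. The adversarial Rademacher complexity is
$$\widehat{\mathfrak R}_{\mathcal S}(f)=\mathbb E_\sigma\max_{\|w\|\le B}\frac1n\sum_{i=1}^n\sigma_i\,m(h_w+f;x_i,y_i),$$
where the $\sigma_i$ are independent uniform signs.

**Assumption 1.** The set $G=-G\subset\mathbb R^d$ is compact and convex, and $|f(x)-f(x')|\le\|x-x'\|_G$ for all $x,x'\in\mathbb R^d$.

Every Lipschitz model satisfies this assumption, with $G$ the closed symmetric convex hull of its input gradients.

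### 2.2. Entropy Numbers

**Definition.** For a compact set $K$ and an integer $j\ge0$, let $e_j(K)$ be the smallest radius for which $2^j$ Euclidean balls cover $K$. Set
$$\Gamma_n(K)=\Big(\sum_{j=0}^{n-1}e_j(K)^2\Big)^{1/2}.$$

Our results are stated in terms of
$$K=G\cap B\mathbb B,\qquad \mathcal R_n=\frac{B(R+\alpha)+\alpha\,\Gamma_n(K)}{\sqrt n}.$$

## 3. Robust Complexity with a Frozen Model

### 3.1. Upper Bound

We first bound the complexity of every frozen model with gradients in $G$.

**Theorem 3.1.** Under Assumption 1, every sample $\mathcal S$ of size $n$ satisfies $\widehat{\mathfrak R}_{\mathcal S}(f)\lesssim\mathcal R_n$.

The proof, in Appendix A, starts from the observation that the attacked model sees $w$ only through its distances to points of $G$. A covering argument would then give the Dudley sum $\sum_{j<n}e_j/\sqrt{j+1}$. We obtain the smaller quantity $\Gamma_n$ by revealing the maximizing $w$ one scale at a time. The conditional mean of each attack is a bounded martingale, so the attack cannot vary much at every scale.

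The weights may also be trained. Suppose $\beta$ ranges over a compact subset of $\mathbb R^k$, and every $f_\beta^{\rm aux}$ satisfies Assumption 1 and is bounded by $C$. Then taking the maximum over $\beta$ as well adds $O(C\sqrt{k/n})$ to the bound.

### 3.2. Lower Bound

The bound cannot be improved for any gradient set.

**Theorem 3.2.** Let $G=-G$ be any compact convex set, and let $R\ge\alpha$. For every $n$ there are a distribution $\mathcal D$ and a model $f$ satisfying Assumption 1, with $|f|\le\alpha B$, such that
$$\mathbb E_{\mathcal S\sim\mathcal D^n}\widehat{\mathfrak R}_{\mathcal S}(f)\gtrsim\mathcal R_n .$$

Take $G=\mathbb B$, $B=R=\alpha=1$ and $d=n$. The complexity is then at least a positive constant, and all margins lie in $[-3,3]$. Choose a smooth, bounded, nonnegative, decreasing loss equal to $4-t$ on this interval. The robust loss class also has complexity bounded away from zero.

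For the linear kernel on $2\mathbb B$ and regularization parameter $1$, Theorem A.5 of Wang & Arora (2024) asserts a dimension-free $O(n^{-1/2})$ bound for a class containing this one. That theorem therefore does not hold as stated. Its proof treats the attacked points as independent of the signs, although they depend on the maximizing hypothesis. Our example does not itself refute their main theorems, which concern only the output of A-RERM.

**Frozen Networks.** The formula is explicit for several familiar models.

**Corollary 3.3.**

1. Let $f(x)=F(Ax)$, where $F$ is $\mu$-Lipschitz and $A$ has singular values $s_1\ge s_2\ge\cdots$, padded with zeros. Then $G=\mu A^\top\mathbb B$ is admissible, and
$$\Gamma_n(K)^2\asymp\sum_{j\le n}\min\{\mu s_j,B\}^2\le\mu^2\|A\|_F^2 .$$
2. For a two-layer network $f(x)=\sum_ja_j\max\{0,\langle u_j,x\rangle+b_j\}$ of any width, one can choose $G$ with $\Gamma_n(K)\lesssim\sum_j|a_j|\|u_j\|$.
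3. If $f$ is $\mu$-Lipschitz for the $\ell_\infty$ norm, then the $\ell_1$ ball of radius $\mu$ is admissible, and $\Gamma_n(K)\lesssim\mu\log(2d)$. This is tight when $\mu\le B$ and $n\ge d$.
4. In general, $\Gamma_n(K)\lesssim\omega(G)\sqrt{\log(2n)}$, where $\omega(G)=\mathbb E_{\xi\sim N(0,I)}\|\xi\|_G$ is the Gaussian width.

By part 1, the layers above the first matter only through their Lipschitz constant. Taking $A=I$ shows that a general $\mu$-Lipschitz model can cost $\alpha\min\{\mu,B\}\sqrt{\min\{d/n,1\}}$. Part 3 shows that Gaussian width is not the exact answer, since the unit $\ell_1$ ball has width of order $\sqrt{\log(2d)}$.

## 4. Consequences for Robust Generalization

Theorem 3.1 gives guarantees for any method of fitting the correction.

**Theorem 4.1.** Suppose Assumption 1 holds and $\phi:\mathbb R\to[0,M]$ is nonincreasing. Fix $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $h=h_w+f$ with $\|w\|\le B$.

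1. If $\phi$ is $L_\phi$-Lipschitz, then
$$L_{\rm adv}(h)-\widehat L_{\rm adv}(h)\lesssim L_\phi\mathcal R_n+M\sqrt{\log(1/\delta)/n}.$$
2. If $\phi$ is $H$-smooth, then, with $\Delta=H\mathcal R_n^2+M\log(2/\delta)/n$,
$$L_{\rm adv}(h)-\widehat L_{\rm adv}(h)\le\tilde O\Big(\sqrt{\widehat L_{\rm adv}(h)\,\Delta}+\Delta\Big).$$

The A-RERM rule minimizes $\widehat L_{\rm adv}(h_w+f)+\lambda\|w\|^2$. Its output has norm at most $\sqrt{M/\lambda}$ and empirical loss at most $\widehat L_{\rm adv}(f)$. For fixed $\lambda$, part 2 thus gives a $\tilde O(1/n)$ gap whenever $\widehat L_{\rm adv}(f)=O(1/n)$ and $\Gamma_n(K)=O(1)$.

Next, we show that the added complexity can cause actual overfitting.

**Theorem 4.2.** There is a universal integer $C_0$ with the following property. Suppose $R\ge\alpha$ and $K$ contains a centered Euclidean ball of radius $t>0$ in a subspace of dimension $C_0n$. Let $\phi$ be the hinge loss. Then there are $\mathcal D$ and $f$ satisfying Assumption 1, with $L_{\rm adv}(f)=0$, such that every sample of size $n$ from $\mathcal D$ admits $w\in B\mathbb B$ with
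$$\widehat L_{\rm adv}(h_w+f)=0,\qquad L_{\rm adv}(h_w+f)\ge\alpha t/16 .$$

For example, let the first frozen layer have singular values $s_j=j^{-\gamma}$ for $j\le C_0n$, with fixed $0\le\gamma<1/2$, and set $\mu=B=R=\alpha=1$. Theorems 3.1 and 4.2, together with symmetrization, show that the worst expected excess risk of a norm-constrained robust empirical minimizer is $\Theta(n^{-\gamma})$. Removing either the adversary or the frozen model restores $O(n^{-1/2})$. For convex Lipschitz losses, strongly convex regularization also restores this rate, through stability (Shalev-Shwartz et al., 2010).

## 5. Conclusion and Discussion

Under attack, a model adds complexity even when none of its parameters is trained. For linear corrections and $\ell_2$ attacks, we determined the worst-case amount for every symmetric convex gradient set. An individual model may cost less than the worst model with the same gradient set, and a characterization for each $f$ remains open. So does the corresponding question for $\ell_\infty$ attacks and for nonlinear kernel corrections, where the Euclidean identities behind Lemma A.2 are unavailable.

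## A. Proofs for Section 3

Let $U=\{u:\|u\|_K\le1\}$. Let $e_j^*(K)$ be the smallest $\epsilon$ for which $\mathbb B$ is covered by $2^j$ balls of radius $\epsilon$ in the seminorm $\|\cdot\|_K$. We use the following duality theorem, applied in the span of $K$.

**Theorem A.1** (Artstein et al., 2004). There is a universal integer $a$ such that, for every compact convex $K=-K$ and every $j\ge0$,
$$e^*_{aj}(K)\le a\,e_j(K),\qquad e_{aj}(K)\le a\,e_j^*(K).$$

Both sequences are nonincreasing, so
$$\sum_{j<n}e_j^*(K)^2\asymp\Gamma_n(K)^2.\tag{1}$$

For $\|w\|\le B$, write $w=p+\rho u$. Here $p$ is the Euclidean projection of $w$ onto $G$, $\rho=\|w-p\|$, and $u$ is a unit vector, chosen arbitrarily if $\rho=0$. Since $0\in G$, we have $p\in K$ and $\rho\le B$. The next lemma describes how an attacked model depends on these three components.

**Lemma A.2.** Let $P$ be $1$-Lipschitz for $\|\cdot\|_G$. Define
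$$g(w)=\max_{\delta\in\mathbb B}\{\langle w,\delta\rangle+P(\delta)\},$$
and let $\delta(w)$ be a maximizer. For $w=p+\rho u$ and $w'=p'+\rho'u'$ in $B\mathbb B$,
$$g(w')\ge g(w)+\langle\delta(w),p'-p\rangle-|\rho'-\rho|-4\|u'-u\|_K.$$

*Proof of Lemma A.2.* For $\delta\in\mathbb B$, the Lipschitz condition gives
$$P(\delta)=\max_{z\in\mathbb B}\min_{v\in G}\{P(z)+\langle v,z-\delta\rangle\}.$$
Substitute this into $g$ and exchange $\max_\delta$ with $\min_v$ by the bilinear minimax theorem. This yields
$$g(w)=\max_{z\in\mathbb B}\min_{v\in G}\{\|w-v\|+\langle v,z\rangle+P(z)\}.$$
Put $\bar w=p'+\rho'u$. It follows that
$$|g(w')-g(\bar w)|\le\max_{v\in G}\big|\|w'-v\|-\|\bar w-v\|\big|.$$

The right side vanishes if $\rho'=0$. Otherwise the projection property gives $\langle u',p'-v\rangle\ge0$, so $\|w'-v\|\ge\max\{\rho',\|p'-v\|\}$. Hence the vector
$$q=\frac{\rho'}{\|w'-v\|}\cdot\frac{p'-v}{2}$$
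lies in $G$ and has norm at most $B$. The squared distances $\|w'-v\|^2$ and $\|\bar w-v\|^2$ differ by $2\rho'\langle u'-u,p'-v\rangle$. Thus
$$\big|\|w'-v\|-\|\bar w-v\|\big|\le4|\langle u'-u,q\rangle|\le4\|u'-u\|_K.$$
Finally, using the attack $\delta(w)$ at $\bar w$ gives $g(\bar w)\ge g(w)+\langle\delta(w),p'-p\rangle-|\rho'-\rho|$. ∎

For the upper bound, put $\Lambda=B+\Gamma_n(K)$ and $m=\lceil\log_2n\rceil$. Monotonicity and (1) give
$$\sum_{l=0}^m2^l\big(e_{2^l}(K)^2+e_{2^l}^*(K)^2\big)\lesssim\Lambda^2.\tag{2}$$
The next lemma is a truncated form of the bound of van Handel (2018a; 2018b) for uniformly convex sets. We prove it by his method.

**Lemma A.3.** There are nested partitions $\mathcal P_0=\{\mathbb B\},\mathcal P_1,\dots,\mathcal P_m$ of $\mathbb B$, with $\log_2|\mathcal P_l|\le2^{l+2}$, such that
$$\sum_{l=0}^m2^{l/2}\Delta_l(u)\lesssim\Lambda\quad\text{for all }u\in\mathbb B.$$
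Here $\Delta_l(u)$ is the $\|\cdot\|_K$-diameter of the cell of $\mathcal P_l$ containing $u$.

*Proof of Lemma A.3.* Let $t_l=2^{l/2}/\Lambda$ and $\epsilon_l=e^*_{2^l}(K)$. Define
$$J_l(u)=\min_\xi\{\|\xi\|^2+t_l\|u-\xi\|_K\}\in[0,1].$$
Let $\pi_l(u)$ be the minimizer, and put $s_l(u)=\|u-\pi_l(u)\|_K$. Testing $J_{l-1}$ at $\pi_l(u)$ gives $J_l-J_{l-1}\ge(t_l-t_{l-1})s_l$. Therefore $\sum_{l\ge1}t_ls_l(u)\le4$. Adding the strong convexity inequalities at the two minimizers also gives
$$\|\pi_l(u)-\pi_l(u')\|^2\le t_l\|u-u'\|_K.$$

Consider a cell of $\mathcal P_{l-1}$ with diameter $\Delta$. Its image under $\pi_l$ lies in a Euclidean ball of radius $\sqrt{t_l\Delta}$. The image can thus be split into $2^{2^l}$ pieces of $\|\cdot\|_K$-diameter at most
$$2\epsilon_l\sqrt{t_l\Delta}\le\Delta/2+2t_l\epsilon_l^2.$$
Split the cell accordingly. Split it further according to which of $2^l$ equal subintervals of $[0,1]$ contains $t_ls_l(u)$. This defines $\mathcal P_l$, and $\log_2|\mathcal P_l|\le\sum_{j=1}^l(2^j+j)\le2^{l+2}$. By the triangle inequality,
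$$\Delta_l(u)\le\tfrac12\Delta_{l-1}(u)+2t_l\epsilon_l^2+2s_l(u)+2^{1-l}/t_l.$$

Multiply by $2^{l/2}$ and sum over $l\ge1$. The first term is absorbed into the left side, because $2^{-1/2}<1$. The other terms sum to $O(\Lambda)$ by (2) and the bound on $\sum t_ls_l$. Also $\Delta_0\le2B$. ∎

*Proof of Theorem 3.1.* Define $g_i$ as in Lemma A.2, with $P_i(\delta)=-y_if(x_i-y_i\alpha\delta)/\alpha$. Then
$$m(h_w+f;x_i,y_i)=y_i\langle w,x_i\rangle-\alpha g_i(w).$$
The linear term contributes at most $BR/\sqrt n$. By symmetry of the signs, it suffices to prove
$$\mathbb E\max_{\|w\|\le B}\sum_i\sigma_ig_i(w)\lesssim\Lambda\sqrt n.$$
Choose a maximizer $w=p+\rho u$ for each $\sigma$, and corresponding attacks $\delta_i=\delta_i(w)$. These are random variables on $\{\pm1\}^n$.

**Step 1: a filtration.** Let $\mathcal F_0$ be trivial. For $1\le l\le m$, obtain $\mathcal F_l$ from $\mathcal F_{l-1}$ by revealing:

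- the cell of $\mathcal P_l$ containing $u$;
- the first ball containing $p$ in a fixed optimal cover of $K$ by $2^{2^l}$ balls;
- which of $2^l$ equal subintervals of $[0,B]$ contains $\rho$.

Let $\mathcal F_{m+1}$ reveal $\sigma$. Every $\mathcal F_l$ has at most $2^{2^{l+3}}$ atoms.

Fix $l\le m$ and two outcomes in one atom of $\mathcal F_l$. They satisfy $\|p-p'\|\le r_l$, where $r_0=2B$ and $r_l=2e_{2^l}(K)$ for $l\ge1$. They also satisfy
$$|\rho-\rho'|+4\|u-u'\|_K\le\eta_l:=2^{-l}B+4\Delta_l(u).$$
By (2) and Lemma A.3, at every outcome,
$$\sum_{l=0}^m2^lr_l^2\lesssim\Lambda^2,\qquad\sum_{l=0}^m2^{l/2}\eta_l\lesssim\Lambda.\tag{3}$$

**Step 2: a martingale decomposition.** Write $\mathbb E_l$ for expectation given $\mathcal F_l$. Set
$$\gamma_{il}=\mathbb E_lg_i(w),\quad p_l=\mathbb E_lp,\quad z_{il}=\mathbb E_l\delta_i,\quad D_{il}=z_{il}-z_{i,l-1},$$
with $z_{i,-1}=0$. Put $a_l^2=\frac1n\sum_i\mathbb E\|D_{il}\|^2$. Orthogonality of martingale increments gives $\sum_{l=0}^{m+1}a_l^2\le1$. Define
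$$V_{il}=\gamma_{i,l+1}-\gamma_{il}-\langle z_{il},p_{l+1}-p_l\rangle.$$
Summation by parts yields
$$g_i(w)=\gamma_{i0}+\sum_{l=0}^mV_{il}+\sum_{l=0}^m\langle D_{il},p-p_l\rangle.\tag{4}$$

**Step 3: the remainders.** Let
$$c_{il}=\mathbb E_l\langle\delta_i-z_{il},p-p_l\rangle=\sum_{j=l}^m\mathbb E_l\langle D_{i,j+1},p_{j+1}-p_j\rangle.$$
Take an atom of $\mathcal F_{l+1}$ and the atom of $\mathcal F_l$ containing it. Draw one outcome uniformly from each, independently. Apply Lemma A.2 to this pair in both orders and average. The two resulting inequalities are
$$-c_{il}-\eta_l\le V_{il}\le\langle D_{i,l+1},p_{l+1}-p_l\rangle+c_{i,l+1}+\eta_l.$$
Hence $|V_{il}|\le\eta_l+Y_{il}$, where
$$Y_{il}=|\langle D_{i,l+1},p_{l+1}-p_l\rangle|+|c_{il}|+|c_{i,l+1}|.$$
Since $\|p_{j+1}-p_j\|\le r_j$, the inequalities of Jensen and Minkowski give
$$\Big(\frac1n\sum_i\mathbb EY_{il}^2\Big)^{1/2}\le2\sum_{j=l}^mr_ja_{j+1}.\tag{5}$$

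**Step 4: summing the scales.** For fixed Euclidean vectors $b_1,\dots,b_n$, the inequality of Pinelis (1994) states that
$$\Pr\Big(\big\|\textstyle\sum_i\sigma_ib_i\big\|>t\big(\sum_i\|b_i\|^2\big)^{1/2}\Big)\le2e^{-t^2/2}.$$
Each of the arrays $(V_{il})_i$ and $(D_{il})_i$ takes at most $2^{2^{l+4}}$ values. Let $Z\ge0$ be the smallest number such that
$$\big\|\textstyle\sum_i\sigma_ib_i\big\|\le Z\,2^{l/2}\big(\sum_i\|b_i\|^2\big)^{1/2}$$
for all $l\le m$ and all such values $b$. A union bound gives $\Pr(Z>t)\le\sum_{l\ge0}4\cdot2^{2^{l+4}}e^{-2^{l-1}t^2}$. Thus $\mathbb EZ^2\lesssim1$.

Multiply (4) by $\sigma_i$, sum over $i$, and take expectations. The constants $\gamma_{i0}$ contribute zero. Using $\|p-p_l\|\le r_l$, (3), (5) and Cauchy–Schwarz, we obtain
$$\begin{aligned}
\frac1{\sqrt n}\mathbb E\sum_i\sigma_ig_i(w)&\lesssim\Lambda+\sum_{l=0}^m2^{l/2}\Big(r_la_l+\sum_{j=l}^mr_ja_{j+1}\Big)\\
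&\lesssim\Lambda+\sum_{j=0}^m2^{j/2}r_j(a_j+a_{j+1})\lesssim\Lambda.
\end{aligned}$$
∎

For trainable weights, choose a maximizing pair $(w,\beta)$. The inequality of Lemma A.2 then has the additional error $\|f^{\rm aux}_\beta-f^{\rm aux}_{\beta'}\|_\infty/\alpha$. These functions lie in a space of dimension at most $k$, so $2^{2^l}$ sup-norm balls of radius $O(C2^{-2^l/k})$ cover them. At level $l$, also reveal the first ball containing $f_\beta^{\rm aux}$. The logarithm of the number of atoms remains $O(2^l)$, and the second sum in (3) increases by $O(C\sqrt k/\alpha)$. This proves the extension in Section 3.1.

*Proof of Theorem 3.2.* **Step 1: reductions.** It suffices to construct a fixed sample $\mathcal S_0$ with large complexity. Indeed, draw $\mathcal S$ uniformly from $\mathcal S_0$ with replacement, and let $\chi_i$ be the sum of the signs attached to copies of example $i$. The vector $\chi$ has the law of $(\sigma_i'|\chi_i|)_i$, with fresh independent signs $\sigma'_i$. Moreover $\mathbb E|\chi_i|\ge(1-1/n)^{n-1}\ge1/e$. Jensen's inequality gives $\mathbb E\widehat{\mathfrak R}_{\mathcal S}\ge\widehat{\mathfrak R}_{\mathcal S_0}/e$.

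Rescale so that $\alpha=B=1$. Take $f=0$ and $n$ copies of one example with $\|x\|=R$. The margins $0$ and $-(R+1)$ are both attainable, which gives complexity $\gtrsim(R+1)/\sqrt n$. It remains to obtain the term $\Gamma_n(K)$, and we may assume $K\ne\{0\}$.

Let $v_0$ be a longest vector in $K$. Projecting along $v_0$ shows that
$$K\subset[-v_0,v_0]+2(K\cap v_0^\perp).$$
Hence $e_{2j}(K)\le2^{-j}+2e_j(K\cap v_0^\perp)$, and $\Gamma_n(K)\lesssim1+\Gamma_n(K\cap v_0^\perp)$. We may therefore replace $K$ by $K\cap v_0^\perp$. After this replacement, $\|v_0\|_K=0$.

For $0\le l\le\log_{16}n$, define
$$\epsilon_l=e^*_{16^l}(K)\le1,\qquad\theta_l=16^l\epsilon_l^2,\qquad\Sigma=\sum_l\theta_l.$$
By (1), $\Gamma_n(K)^2\lesssim1+\Sigma$. We may assume $\Sigma\ge100$. It suffices to construct a sample with complexity at least $(c\sqrt\Sigma-1)/\sqrt n$, for a universal $c>0$, and to take the better of our two examples.

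**Step 2: selecting scales.** Call $l$ a peak if $\theta_j\le2^{|j-l|}\theta_l$ for all $j$. For each $j$, a maximizer $l$ of $2^{-|j-l|}\theta_l$ is a peak and satisfies $\theta_j\le2^{-|j-l|}\theta_l$. The peaks therefore carry at least $\Sigma/3$ of the sum. Those in some residue class modulo $8$ carry at least $\Sigma/24$.

From this class discard the peaks with $16^l\le\Sigma/100$. They carry at most $\frac{16}{15}\cdot\frac{\Sigma}{100}$. The remaining set $I$ satisfies $0\notin I$ and $\sum_{l\in I}\theta_l\ge\Sigma/40$. For $l\in I$, put
$$a_l=\tfrac12\sqrt{\theta_l/\Sigma},\qquad h_l=a_l\epsilon_l=\frac{4^{-l}\theta_l}{2\sqrt\Sigma}.$$
The peak property gives $\epsilon_l>0$ and $h_j\le2^{-(j-l)}h_l$ for $j>l$. Our choices thus imply
$$\epsilon_{l-1}\le6\epsilon_l,\qquad a_l\ge\frac{\epsilon_l}{20},\qquad\sum_{j\in I,\,j>l}h_j\le\frac{h_l}{255}.\tag{6}$$

**Step 3: vectors at one scale.** Fix $l\in I$, write $N=N_l=16^{l-1}$, and set
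$$C_l=2\mathbb B\cap12\epsilon_lU,\qquad S_l=\tfrac1{24}\mathbb B+\tfrac12\epsilon_lU.$$
By (6), $2^N$ translates of $6\epsilon_lU$ cover $\mathbb B$. Recentering each piece at one of its points in $\mathbb B$ shows that $2^N$ translates of $C_l$ cover $\mathbb B$. Scaling the original cover shows that $2^N$ translates of $\frac34\epsilon_lU$ cover $S_l$.

Consequently, $2^{9N}$ translates of $S_l$ cannot cover $C_l$. Otherwise $2^{11N}\le2^{16^l}$ translates of $\frac34\epsilon_lU$ would cover $\mathbb B$, contrary to the definition of $\epsilon_l$.

We can now choose $N+2^N$ vectors in $C_l$ so that every signed sum of one to four distinct vectors lies outside $S_l$. Choose them one at a time. Each new vector must avoid the translates of $S_l$ by signed sums of at most three earlier vectors, and there are at most $(2(N+2^N)+1)^3\le2^{9N}$ such sums. Name the chosen vectors
$$\xi_{l,r}\quad(r\in\mathbb Z/N\mathbb Z),\qquad\zeta_{l,\tau_l}\quad(\tau_l\in\{\pm1\}^{\mathbb Z/N\mathbb Z}).$$

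**Step 4: combining the scales.** For $i\le n$ and $\tau=(\tau_l)_{l\in I}$, define
$$x_i=\sum_{l\in I}\pm a_l\xi_{l,\,i\bmod N_l},\qquad\bar w_\tau=\sum_{l\in I}\pm a_l\zeta_{l,\tau_l}.$$
Choose the signs in increasing order of $l$, so that each term has nonpositive inner product with the preceding partial sum. Break ties by $+$. Both vectors then have squared norm at most $4\sum_la_l^2\le1$. Add a multiple of $v_0$ to $\bar w_\tau$ to obtain a unit vector $w_\tau$. Set
$$b(i,\tau)=10^{-5}\sum_{l\in I}h_l\,\tau_l(i\bmod N_l)\in[-1,1].$$

Fix two pairs $(i,\tau)$ and $(i',\tau')$, and put $D=x_i+w_\tau-x_{i'}-w_{\tau'}$. We claim that, for every $q\in\mathbb R^d$,
$$|b(i,\tau)-b(i',\tau')|\le\tfrac12\|q\|^2+\|D-q\|_K.\tag{7}$$

Let $l$ be the first level of $I$ at which $(i\bmod N_l,\tau_l)$ differs between the two pairs. If there is none, the left side is zero. Otherwise it is at most $3\cdot10^{-5}h_l$, by (6).

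All terms of $D$ before level $l$ cancel, as do terms at level $l$ with equal indices. What remains at level $l$ is $a_l\psi$, where $\psi$ is a signed sum of two or four distinct chosen vectors. Thus $\psi\notin S_l$. The later levels have total $\|\cdot\|_K$-seminorm at most $48h_l/255\le h_l/4$, and multiples of $v_0$ have seminorm zero.

If $\|q\|\le a_l/24$, then $\psi\notin S_l$ gives $\|a_l\psi-q\|_K>h_l/2$, so $\|D-q\|_K\ge h_l/4$. Otherwise $\frac12\|q\|^2\ge a_l^2/1152\ge h_l/23040$. In both cases (7) follows.

**Step 5: the frozen model.** Give every $x_i$ the label $-1$, and define
$$f(x)=\max\Big\{-1,\ \max_{i,\tau}\big(b(i,\tau)-\|x-x_i-w_\tau\|_K\big)\Big\}.$$
Then $|f|\le1$, and Assumption 1 holds because $K\subset G$.

For $\delta\in\mathbb B$ we have $\langle w_\tau,\delta\rangle\le1-\frac12\|w_\tau-\delta\|^2$. Applying (7) with $q=w_\tau-\delta$ gives
$$\langle w_\tau,\delta\rangle+f(x_i+\delta)\le1+b(i,\tau),$$
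and equality holds at $\delta=w_\tau$. Therefore
$$m(h_{w_\tau}+f;x_i,-1)=-\langle w_\tau,x_i\rangle-1-b(i,\tau).$$

The linear term changes the complexity by at most $1/\sqrt n$, and the constant does not change it. Each residue class modulo $N_l$ contains at least $n/(2N_l)$ indices. The entries of $\tau$ can be chosen independently, so Khintchine's inequality gives
$$\mathbb E\max_\tau\sum_i\sigma_ib(i,\tau)\gtrsim\sum_{l\in I}h_l\sqrt{nN_l}=\frac{\sqrt n}{8\sqrt\Sigma}\sum_{l\in I}\theta_l\gtrsim\sqrt{n\Sigma}.$$
By symmetry of the signs, this is the required bound. ∎

*Proof of Corollary 3.3.* (1) We have $\|u\|_G=\mu\|Au\|$, so $G$ is admissible. The set $K$ lies between $E$ and $\sqrt2E$, where $E$ is the ellipsoid with semiaxes $b_j=\min\{\mu s_j,B\}$. Let $\bar b_i=(b_1\cdots b_i)^{1/i}$. Gordon et al. (1987) prove that
$$e_j(E)\asymp\sup_{i\ge1}2^{-j/i}\bar b_i.$$
Taking $i=j+1$ gives $e_j(E)\gtrsim b_{j+1}$. For the converse, round $\min\{i,n\}$ down to a power of two. For $j<n$ this gives $e_j(E)^2\lesssim\sum_{2^l\le n}2^{-j/2^l}\bar b_{2^l}^2$. Summing over $j$ and applying Carleman's inequality,
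$$\Gamma_n(E)^2\lesssim\sum_{2^l\le n}2^l\bar b_{2^l}^2\lesssim\sum_{i\le n}\bar b_i^2\le e\sum_{i\le n}b_i^2.$$

(2) Discard constant neurons and put $V=\sum_j|a_j|\|u_j\|$. Let $A$ have rows $\sqrt{|a_j|/\|u_j\|}\,u_j$. Then $\|A\|_F=\sqrt V$, and $f=F\circ A$ with $F$ being $\sqrt V$-Lipschitz. Apply part 1.

(3) By Schütt (1984), the entropy numbers of the unit $\ell_1$ ball have order $1$ for $j\le\log(2d)$, order $\sqrt{\log(2d/j)/j}$ for $\log(2d)\le j\le d$, and order $2^{-j/d}/\sqrt d$ for $j\ge d$. Their squares sum to $O(\log^2(2d))$, and the terms with $j<d$ already attain this order.

(4) Sudakov's inequality gives $e_j(K)\lesssim\omega(G)/\sqrt{j+1}$. Square and sum. ∎

## B. Proofs for Section 4

*Proof of Theorem 4.1.* Part 1 follows from Theorem 3.1, the contraction inequality and the standard Rademacher generalization bound (Bartlett & Mendelson, 2002).

For part 2 we use Theorem 1 of Srebro et al. (2010). Consider an $H$-smooth loss with values in $[0,M]$ and a class whose worst-case Rademacher complexity, defined with absolute values, is $r$. That theorem gives $L-\widehat L\le\tilde O(\sqrt{\widehat L\Delta'}+\Delta')$ uniformly over the class, with probability $1-\delta$, where $\Delta'=Hr^2+M\log(2/\delta)/n$.

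Apply it to the functions $m(h_w+f;\cdot)-m(f;\cdot)$, treating $m(f;x,y)$ as the label and using the loss $(s,b)\mapsto\phi(s+b)$. This class contains zero, so $r\le2\sup_{\mathcal S}\widehat{\mathfrak R}_{\mathcal S}(f)\lesssim\mathcal R_n$. ∎

*Proof of Theorem 4.2.* Let $\Pi$ be the orthogonal projection onto the given subspace. In this subspace choose orthonormal vectors $x_1,\dots,x_{2n}$. Also choose unit vectors $u_T$, one for each $T\subset[2n]$, that are orthogonal to all $x_i$ and have pairwise inner products at most $7/8$. A volume argument provides them if $C_0$ is large enough. Define
$$F(z)=\max\Big\{\max_j\big(-\|\Pi z-x_j\|\big),\ \max_{T,\ j\in T}\big(-\tfrac78-\|\Pi z-x_j-u_T\|\big)\Big\}.$$
Put $f(x)=-1+\alpha tF(x/\alpha)$, and let $\mathcal D$ be uniform on the examples $(\alpha x_i,-1)$. Assumption 1 holds because $t\|\Pi u\|\le\|u\|_G$. Since $F\le0$, we have $L_{\rm adv}(f)=0$.

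Given a sample, let $T$ be the set of unseen indices, so $|T|\ge n$. Take $w=tu_T$, which has norm at most $B$. Its robust hinge loss on example $i$ is $\alpha t\max\{0,Q_i\}$, where
$$Q_i=\max_{\delta\in\mathbb B}\{\langle u_T,\delta\rangle+F(x_i+\delta)\}.$$
If $i\in T$, then $\delta=u_T$ gives $Q_i\ge1/8$.

Suppose $i\notin T$. We check that each term of $F$ contributes at most zero to $Q_i$.

- The term centered at $x_j$ contributes at most zero, since $\|\Pi(x_i+\delta)-x_j\|\ge\langle u_T,\delta\rangle$.
- In the same way, the term centered at $x_j+u_{T'}$ with $T'\ne T$ contributes at most $\langle u_T,u_{T'}\rangle-7/8\le0$.
- The term centered at $x_j+u_T$ has $j\ne i$. Its contribution is nonpositive if $\langle u_T,\delta\rangle\le7/8$. Otherwise $\|\delta-u_T\|\le1/2$, so the distance from $\Pi(x_i+\delta)$ to the center is at least $\sqrt2-1/2>1/8$. The contribution is again nonpositive.

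Thus the empirical robust loss is zero, while the population robust loss is at least $\frac{|T|}{2n}\cdot\frac{\alpha t}{8}\ge\frac{\alpha t}{16}$. ∎
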